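\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep, leftmargin=14pt}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Conformal Interval Lengths under Bias from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) keeps its coverage when a predictor is systematically off, but its intervals may get longer. Cheung, Netherton, Court, Veeraraghavan and Balakrishnan showed that an additive bias $b$ lengthens symmetric split CP intervals by at most $2|b|$ and does not change the length of asymmetric ones. Their argument follows the bias through the scores, the calibration quantiles and a length formula, once for each formulation. We replace both computations with one identity: changing the lower and upper adjustments by $b$ and $-b$ cancels the bias exactly. Asymmetric CP is free to make this change. Symmetric CP must then equalize the two adjustments, which costs their difference, $2|b|$. The proof is deterministic and holds for all calibration ranks. A small example shows that the bounds are attained.
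\end{abstract}

\section{Introduction}

A quantity read off a reconstructed medical image, such as an organ volume, can be consistently too high or too low. Split Conformal Prediction (CP)~\cite{papadopoulos,lei} still gives a valid interval for it, so what remains at stake is the length of that interval. Cheung et al.~\cite{cheung} showed that the effect of a bias $b$ depends on whether the two endpoints share one adjustment (symmetric) or are calibrated separately (asymmetric)~\cite{linusson,romano}. Their main result has three parts:
\begin{enumerate}
\item Bias adds at most $2|b|$ to the symmetric length (Prop.~\ref{prop:sym}),
\item The asymmetric length is the same for every $b$ (Prop.~\ref{prop:asym}), and
\item The asymmetric interval can match or beat the symmetric one only if $2|b|$ makes up the gap between them at zero bias (Cor.~\ref{cor:compare}).
\end{enumerate}

The existing proof is a perturbation argument. For the first part, it bounds the change in each score, transfers that bound to an order statistic, and substitutes into a length formula whose other term is checked to be invariant. For the second, it computes the change in two more order statistics and substitutes into a second formula. The later work we know of also goes through scores and quantiles. Zhai et al.~\cite[App.~A.1]{zhai} use the Lipschitz bounds for maxima and order statistics to handle general endpoint errors, and Lade et al.~\cite{lade} compare quantiles of shifted residuals in an online setting.

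In this paper, we prove all three parts without evaluating any score or quantile of the biased predictor. We start from the fact that calibration returns the shortest candidate that covers enough calibration points. This description is not ours: it is the nested-set view of Gupta et al.~\cite{gupta}, and it appears as length minimization in Bai et al.~\cite{bai} and Le Bars and Humbert~\cite[Sec.~3.1]{lebars}. What we add is the observation that bias merely relabels the candidates, and the resulting proof.

The earlier argument is already short, so the saving is modest in absolute terms. It is of two kinds. First, one identity takes the place of the separate score bounds, quantile computations and length formulas. Second, the asymmetric case needs no further calculation, and the constant in the symmetric case is explained as the distance between $b$ and $-b$.

\section{Background: Split CP}
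\label{sec:background}

Let $(\hat Y_i,Y_i)$, $i=1,\dots,n$, be calibration predictions and ground truth values, and let $\hat Y_{n+1}$ be a test prediction. Each prediction supplies real reference values $f_{lo}(\hat Y_i)$ and $f_{hi}(\hat Y_i)$. For absolute residual ($L_1$) scores, both equal the point prediction. For Conformalized Quantile Regression (CQR)~\cite{romano}, they are two quantiles, either output by the model or taken from a predicted sample. The scores are
\[
s_{i,lo}=f_{lo}(\hat Y_i)-Y_i,\qquad s_{i,hi}=Y_i-f_{hi}(\hat Y_i),\qquad s_i=\max(s_{i,lo},s_{i,hi}).
\]
Fix ranks $k_{lo},k_{hi},k\in\{1,\dots,n\}$, and let $q_{lo}$, $q_{hi}$ and $q$ be the $k_{lo}$-th, $k_{hi}$-th and $k$-th smallest scores of these three kinds. The usual choice is $k=\lceil(1-\alpha)(n+1)\rceil$ for a mis-coverage rate $\alpha$, and likewise for the tail rates $\alpha_{lo}$ and $\alpha_{hi}$. We allow any ranks, we allow ties, and we make no probabilistic assumption.

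A pair of adjustments $(u,v)\in\mathbb R^2$ defines a \emph{candidate}, the list of intervals
\[
I_i(u,v)=[\,f_{lo}(\hat Y_i)-u,\; f_{hi}(\hat Y_i)+v\,],\qquad i=1,\dots,n+1,
\]
each recorded by its two endpoints. The \emph{length} of a candidate is that of its test interval $I_{n+1}$, measured as in~\cite{cheung} by upper minus lower endpoint. Symmetric CP outputs $I_{n+1}(q,q)$, and asymmetric CP outputs $I_{n+1}(q_{lo},q_{hi})$.

By definition, the $k$-th smallest score is the least threshold with at least $k$ scores at or below it. Also, $s_{i,lo}\le u$ says that the lower endpoint of $I_i(u,v)$ is at most $Y_i$, and $s_{i,hi}\le v$ says that its upper endpoint is at least $Y_i$. Since length increases strictly with $u$ and $v$, each formulation selects \emph{the unique shortest candidate that passes its check}:
\begin{itemize}
\item \textbf{Symmetric:} $u=v$, and at least $k$ calibration intervals contain their $Y_i$.
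\item \textbf{Asymmetric:} among the calibration intervals, at least $k_{lo}$ have lower endpoint at most $Y_i$, and at least $k_{hi}$ have upper endpoint at least $Y_i$.
\end{itemize}

\section{Theoretical Analysis}
\label{sec:theory}

We use the bias model of~\cite{cheung}. The $Y_i$ stay fixed, every prediction becomes $\hat Y_i^b=\hat Y_i^0+b$ for some $b\in\mathbb R$, and both reference values move by $b$ with it. This includes $L_1$ and both versions of CQR, since adding $b$ to a sample preserves its order. A superscript records the bias, and $L_{sym}^b$ and $L_{asym}^b$ denote the output lengths.

Bias moves both endpoints by $b$, and the adjustments can move them back:
\begin{equation}
\label{eq:identity}
I_i^b(u+b,\;v-b)=I_i^0(u,v)\qquad\text{for all } u,v\in\mathbb R \text{ and } i=1,\dots,n+1.
\end{equation}

\begin{proposition}
\label{prop:sym}
For every $b\in\mathbb R$, we have $L_{sym}^b\le L_{sym}^0+2|b|$.

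\smallskip\noindent\textup{\textbf{Proof.}
By \eqref{eq:identity}, the candidate $(q^0+b,\,q^0-b)$ at bias $b$ has length $L_{sym}^0$ and covers at least $k$ calibration values. Raise the smaller of its two adjustments to equal the larger. This adds $2|b|$ to the length and uncovers no value, so the result passes the symmetric check. The shortest passing candidate is no longer.}\qed
\end{proposition}

The proof does not require $\hat Y^0$ to be unbiased. Starting from $\hat Y^b$ and adding $-b$ therefore gives the two-sided bound $|L_{sym}^b-L_{sym}^0|\le 2|b|$.

The only cost above came from the constraint $u=v$. The asymmetric formulation has no such constraint.

\begin{proposition}
\label{prop:asym}
Asymmetric CP outputs the same interval for every $b\in\mathbb R$. In particular, $L_{asym}^b=L_{asym}^0$.

\smallskip\noindent\textup{\textbf{Proof.}
By \eqref{eq:identity}, the set of candidates is the same at bias $b$ as at bias $0$. The asymmetric check and the length depend on a candidate only through its endpoints, so the shortest passing candidate is also the same.}\qed
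\end{proposition}

Together, the two propositions say how much bias is needed before the asymmetric formulation can win.

\begin{corollary}
\label{cor:compare}
If $L_{asym}^b\le L_{sym}^b$, then $2|b|\ge L_{asym}^0-L_{sym}^0$.

\smallskip\noindent\textup{\textbf{Proof.}
$L_{asym}^0=L_{asym}^b\le L_{sym}^b\le L_{sym}^0+2|b|$.}\qed
\end{corollary}

This completes the proof of the main result of~\cite{cheung}. The biased quantiles were not needed, but they can now be read off from Prop.~\ref{prop:asym} and \eqref{eq:identity}: $q_{lo}^b=q_{lo}^0+b$ and $q_{hi}^b=q_{hi}^0-b$. This corrects an intermediate step in~\cite{cheung}, where both quantiles are said to grow by $|b|$ (before their Prop.~2) and to stay fixed (in its proof sketch). Their conclusion is unaffected, because the true shifts cancel.

\medskip\noindent\textbf{Other conventions. }
The length statements of Prop.~\ref{prop:sym} and~\ref{prop:asym}, and hence the chain of inequalities proving Cor.~\ref{cor:compare}, survive the common variants of the definitions. If a rank equals $n+1$, the corresponding length is infinite for every $b$. If quantiles are linearly interpolated, each length is an average of fixed-rank lengths, with weights that do not depend on $b$. If an interval with crossed endpoints is given length zero, take positive parts and use $(x+2|b|)_+\le x_++2|b|$.

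\section{Worked Example}

We illustrate Prop.~\ref{prop:sym} and~\ref{prop:asym} and Cor.~\ref{cor:compare} on data small enough to check by hand. The proofs do not rely on this section.

\medskip\noindent\textbf{Setup. }
Take $L_1$ scores, $n=9$, all predictions $\hat Y_i^0=0$, and ground truth values $-4,0,0,0,0,0,1,1,2$. These sum to zero, so $b$ is exactly the mean calibration error. With $\alpha=0.2$ and $\alpha_{lo}=\alpha_{hi}=0.1$, the ranks are $k=8$ and $k_{lo}=k_{hi}=9$. Thus $q^b$ is the second largest of the distances $|Y_i-b|$, while $q_{lo}^b=4+b$ and $q_{hi}^b=2-b$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}rcccccc@{}}
\toprule
$b$ & $q^b$ & Symmetric interval & $L_{sym}^b$ & $(q_{lo}^b,q_{hi}^b)$ & Asymmetric interval & $L_{asym}^b$\\
\midrule
$-1$ & $3$ & $[-4,2]$ & $6$ & $(3,3)$  & $[-4,2]$ & $6$\\
$0$  & $2$ & $[-2,2]$ & $4$ & $(4,2)$  & $[-4,2]$ & $6$\\
$1$  & $1$ & $[0,2]$  & $2$ & $(5,1)$  & $[-4,2]$ & $6$\\
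$4$  & $4$ & $[0,8]$  & $8$ & $(8,-2)$ & $[-4,2]$ & $6$\\
\bottomrule
\end{tabular}
\caption{\textbf{The asymmetric adjustments absorb the bias.} They move in opposite directions and leave the interval in place. The symmetric length can rise or fall by the full $2|b|$.}
\label{tab:example}
\end{table}

\noindent\textbf{Results. }
In Tab.~\ref{tab:example}, the row $b=-1$ gives equality in Prop.~\ref{prop:sym} and Cor.~\ref{cor:compare}, so the constant $2$ cannot be lowered in either. The row $b=1$ attains the other side of the two-sided bound. It also satisfies $2|b|\ge L_{asym}^0-L_{sym}^0$, although the symmetric interval is strictly shorter. The converse of Cor.~\ref{cor:compare}, which~\cite{cheung} offers only as a heuristic, is therefore false in general. At $b=4$ the asymmetric interval is the shorter one.

\section{Conclusion}

An additive bias relabels the candidate intervals by $(u,v)\mapsto(u+b,v-b)$. Asymmetric CP ignores the labels, and symmetric CP pays at most $2|b|$ to make them equal again. Beyond the constraint $u=v$, the length statements used only that a check depends on the endpoints, survives widening, and has a shortest passing candidate. The same proof therefore applies to any calibration rule with these properties, for instance one that thresholds a monotone empirical loss as in conformal risk control~\cite{crc}.

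\end{document}
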